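\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\K{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{First Dirichlet eigenvalue and torsional rigidity in a box:\\
an obstacle problem without singular points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize $k\lambda_1(\O)+T(\O)$, and similar costs, among the subsets of a box which may be too small for the optimal ball. We show that the difference between eigenfunction and torsion function solves an obstacle problem, and that in the plane the optimal sets are open and have an analytic free boundary with no singular points.
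\end{abstract}

\section{Introduction}

Two of the basic quantities attached to a bounded open set $\O\subset\R^d$ are its first Dirichlet eigenvalue and its torsional rigidity,
$$\lambda_1(\O)=\min\Big\{\int|\nabla\phi|^2dx\ :\ \phi\in H^1_0(\O),\ \int\phi^2dx=1\Big\},\qquad T(\O)=\int w_\O\,dx.$$
Here $w_\O\in H^1_0(\O)$ is the {\it torsion function}, which solves $-\Delta w_\O=1$ in $\O$. We write $\varphi_\O$ for a non-negative first eigenfunction with unit $L^2$ norm.

Enlarging $\O$ lowers $\lambda_1$ and raises $T$. A cost such as
\be\label{model}
k\lambda_1(\O)+T(\O),\qquad k>0,
\ee
is therefore not monotone under inclusion, and is not covered by the theorem of Buttazzo and Dal Maso \cite{BDM}. Van den Berg, Buttazzo and Velichkov \cite{BBV} deduced from the Kohler-Jobin inequality \cite{KJ} that in the whole space \eqref{model} is minimized by a ball. For $d=2$ its radius is $R_k=(4kj_{0,1}^2/\pi)^{1/6}$. The question of the present paper is the following: {\it what does the optimal set look like when it must lie in a box $D$ into which this ball does not fit?} Symmetrization is then of no use.

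For other problems in which eigenvalues compete with the torsion we refer to \cite{BBP}, to \cite{BuBV}, where optimal capacitary measures are obtained under a torsion constraint, and to \cite{BBG}, where quasi-open maximizers of $\lambda_1T^q$ with given measure are obtained for large $q$. The regularity of optimal sets for costs depending on $\lambda_1$ and $T$ was raised in \cite{BBV}, with the suggestion that the methods of Alt and Caffarelli \cite{AC} might apply. Those methods are effective when a constraint or a penalty on the measure produces a Bernoulli condition with a positive constant. See \cite{BL} for $\lambda_1$ in a box, \cite{BMMTV} for integral costs, and \cite{BLNP} for small spectral perturbations of the torsion.

For \eqref{model} the formal condition on the free boundary is $k|\nabla\varphi_\O|^2-|\nabla w_\O|^2=0$. The constant is zero, so the condition bounds neither gradient, from above or from below. We show that the right model is the {\it obstacle problem}, which is solved by $\sqrt k\,\varphi_\O-w_\O$. Free boundaries in the obstacle problem may be singular even in the plane: cusps and double points occur for a constant right-hand side, and infinitely many singular points for a smooth one \cite{Sch,Sak}. Our main result is that the coupling with the torsion function, together with minimality, excludes all of them.

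\section{Statement of the problem}\label{sstat}

Let $D\subset\R^d$ be a non-empty bounded open set, on which we assume no regularity. Let $\Phi(a,b)$ be a $C^2$ function on $(0,\infty)^2$ with $\partial_a\Phi>0$ and $\partial_b\Phi>0$. We consider
\be\label{pb}
\min\big\{\Phi\big(\lambda_1(\O),T(\O)\big)\ :\ \O\subset D\hbox{ quasi-open},\ |\O|>0\big\}.
\ee
We impose no bound on the measure; the constraint $|\O|\le1$ of \cite{BBV} is automatic when $|D|\le1$.

\begin{teo}\label{main}
Let $d=2$. Every solution of \eqref{pb} coincides, up to a set of capacity zero, with a connected open set $\O$ with the following properties, where $k$ is the value of $\partial_a\Phi/\partial_b\Phi$ at $(\lambda_1(\O),T(\O))$.
\begin{itemize}
\item[(i)] Near every point of $\Gamma=\partial\O\cap D$ the set $\O$ is, in suitable coordinates, the region above the graph of a real analytic function.
\item[(ii)] We have $\sqrt k\,\varphi_\O\ge w_\O$ in $\O$, and $\sqrt k\,|\nabla\varphi_\O|=|\nabla w_\O|$ on $\Gamma$.
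\end{itemize}
A solution exists whenever $\Phi(a,\frac\pi8j_{0,1}^4a^{-2})\to+\infty$ as $a\to+\infty$. This is the case for $k\lambda_1+T$ with $k>0$, and for $\lambda_1T^q$ with $0<q<1/2$.
\end{teo}

The proof occupies Sections \ref{sobs}--\ref{ssing}. In Section \ref{sfill} we determine the boxes for which a free boundary is present for every $k$.

We need the relaxed form of \eqref{pb}. Sobolev functions are identified with their quasi-continuous representatives. A {\it capacitary measure} is a Borel measure $\mu$ on $D$, with values in $[0,+\infty]$, which vanishes on sets of capacity zero. We put
$$H_\mu=H^1_0(D)\cap L^2(\mu),\qquad\E_\mu(\phi,\psi)=\int\nabla\phi\cdot\nabla\psi\,dx+\int\phi\psi\,d\mu,$$
and define $\lambda_1(\mu)$, $w_\mu$ and $T(\mu)$ by means of this form. A set $\O$ corresponds to the measure which is zero on $\O$ and infinite outside.

\begin{oss}\label{fmeas}
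We shall use the following results, see \cite{BB,DMG}.
\begin{itemize}
\item[i)] For the $\gamma$-convergence, that is the $L^2$ convergence of $w_\mu$, the capacitary measures form a compact space in which open sets are dense and $\lambda_1$ and $T$ are continuous.
\item[ii)] The resolvent of $-\Delta+\mu$ preserves positivity, and on non-negative data it decreases as $\mu$ increases. The function $w_\mu$ and the eigenfunctions are bounded. Every element of $H_\mu$ vanishes quasi-everywhere on $\{w_\mu=0\}$.
\item[iii)] The functions $w_\mu$ are exactly the elements of the convex set
$$\K=\{w\in H^1_0(D)\ :\ w\ge0,\ \sigma_w:=1+\Delta w\ge0\hbox{ in }D\}.$$
A function $w\in\K$ is the torsion function of the measure equal to $\sigma_w/w$ on $\{w>0\}$ and infinite on $\{w=0\}$.
\end{itemize}
\end{oss}

The Radon measure $\sigma_w$ belongs to $H^{-1}(D)$, and for $w=w_\mu$ we have
\be\label{sig}
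\int\phi\,d\sigma_w=\int\phi\,dx-\int\nabla w\cdot\nabla\phi\,dx=\int\phi\,w\,d\mu\qquad\forall\phi\in H_\mu.
\ee
We call $\mu$ {\it optimal} if it minimizes $\Phi(\lambda_1(\mu),T(\mu))$ among the measures with $T(\mu)>0$. By i), every solution of \eqref{pb} is an optimal measure.

\begin{oss}\label{fobs}
For $f\in L^\infty(D)$ the obstacle problem is
\be\label{obst}
\min\Big\{\int\big(|\nabla v|^2+2fv\big)dx\ :\ v\in H^1_0(D),\ v\ge0\Big\}.
\ee
We shall use the following results on its solution $v$.
\begin{itemize}
\item[i)] We have $v\in W^{2,p}_{loc}(D)$ for all $p<\infty$, and $\Delta v=f1_{\{v>0\}}\le f$. If $v(x)=0$ and $B_{2r}(x)\subset D$, then $v\le C_d\|f\|_\infty r^2$ on $B_r(x)$ (see \cite{C98}).
\item[ii)] If $\Delta V=1_{\{V>0\}}$ and $0\le V\le C|x|^2$ in $\R^d$, then $V$ is convex, and the set $\{V=0\}$ has density $0$, $1/2$ or $1$ at the origin (see \cite{C98}).
\item[iii)] Let $f$ be positive and H\"older continuous near $x_0\in D\cap\partial\{v>0\}$, and let $\{v=0\}$ have positive upper density at $x_0$. Then near $x_0$ the set $\{v>0\}$ is the region above a $C^{1,\beta}$ graph, for some $\beta\in(0,1)$ (see \cite{C77,Bl,FGS}).
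\item[iv)] If in addition, on $\{v>0\}$ and up to this graph, $v$ is $C^2$ and $f$ is $C^{m,\beta}$ with $m\ge1$, then the graph is $C^{m+1,\beta}$ (see \cite{KN}).
\end{itemize}
\end{oss}

\section{An obstacle problem}\label{sobs}

In this section the dimension is arbitrary. We fix an optimal measure $\mu$, let $k$ be the value of $\partial_a\Phi/\partial_b\Phi$ at $(\lambda_1(\mu),T(\mu))$, and let $u\ge0$ be a first eigenfunction with $\int u^2dx=k$. We put
$$\lambda=\lambda_1(\mu),\qquad w=w_\mu,\qquad\sigma=\sigma_w,\qquad v=u-w,\qquad f=1-\lambda u.$$
The letters $c,C$ denote positive constants which may depend on these data. The level line of $\Phi$ through $(\lambda,T(\mu))$ is locally a $C^2$ graph, and $\Phi$ increases with $a$. Hence every capacitary measure $\tilde\mu$ satisfies
\be\label{opt}
\lambda_1(\tilde\mu)\ge\lambda-\delta/k-C\delta^2,\qquad\hbox{where }\delta=T(\tilde\mu)-T(\mu).
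\ee
(When $|\delta|$ is not small, a large $C$ makes the right-hand side negative.)

\begin{lemma}\label{first}
We have $v\ge0$ in $D$, and $v=0$ $\mu$-almost everywhere.
\end{lemma}

\begin{proof}
Let $\nu=P\,dx$ with $P\ge0$ bounded, or $\nu=-\mu$, in which case $\mu+t\nu$ means $(1-t)\mu$. For small $t>0$ the form of $\mu+t\nu$ is a bounded perturbation of $\E_\mu$ on $H_\mu$, and
$$T(\mu+t\nu)=T(\mu)-t\int w^2d\nu+O(t^2),\qquad\lambda_1(\mu+t\nu)\le\lambda+\frac tk\int u^2d\nu.$$
By \eqref{opt}, $\int(u^2-w^2)\,d\nu\ge0$. The first choice of $\nu$ gives $u\ge w$ almost everywhere, hence quasi-everywhere. The second then gives $u=w$ $\mu$-almost everywhere.
\end{proof}

Subtracting the equations of $u$ and $w$, and using \eqref{sig}, we obtain
\be\label{eqv}
\int\nabla v\cdot\nabla\phi\,dx=-\int f\phi\,dx\quad\forall\phi\in H_\mu,\qquad\qquad\int v\,d\sigma=0.
\ee
The next inequality comes from changing the torsion function while keeping $v$ fixed.

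\begin{lemma}\label{second}
Let $\tilde\mu$ be a capacitary measure with $v\in L^2(\tilde\mu)$, and let $\eta=w_{\tilde\mu}-w$. Then
$$\lambda\int\eta^2dx\le2\int f\eta\,dx+\int v^2d\tilde\mu+C\Big|\int\eta\,dx\Big|\int|\eta|\,dx.$$
\end{lemma}

\begin{proof}
The function $\tilde u=w_{\tilde\mu}+v=u+\eta$ belongs to $H_{\tilde\mu}$, and
$$\E_{\tilde\mu}(\tilde u,\tilde u)=T(\tilde\mu)+2\int v\,dx+\int|\nabla v|^2dx+\int v^2d\tilde\mu.$$
For $\tilde\mu=\mu$ this equals $\lambda k$ and the last term is zero. So, with $\delta=\int\eta\,dx$, \eqref{opt} gives
$$\lambda k+\delta+\int v^2d\tilde\mu=\E_{\tilde\mu}(\tilde u,\tilde u)\ge\Big(\lambda-\frac\delta k-C\delta^2\Big)\Big(k+2\int u\eta\,dx+\int\eta^2dx\Big).$$
We expand the product, and use that $u$ is bounded and $|\eta|\le\sup w_D$.
\end{proof}

To first order we are thus minimizing the linear cost $\int fw_{\tilde\mu}\,dx$. The link between such linear costs and the obstacle problem appears in \cite{BV}.

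\begin{teo}\label{tobs}
The function $v=u-w$ solves \eqref{obst} with $f=1-\lambda u$, and
\be\label{pde}
\Delta v=1-\lambda u-1_{\{w=0\}}\qquad\hbox{in }D.
\ee
\end{teo}

\begin{proof}
Let $\hat v$ solve \eqref{obst}. The function $\phi=(v-\hat v)^+$ belongs to $H_\mu$. By \eqref{eqv} and $\Delta\hat v\le f$ we have $\int|\nabla\phi|^2dx\le0$, so that $v\le\hat v$. Thus $v$ and $\hat v$ both belong to $H^1_0(\omega)$, where $\omega$ is the open set $\{\hat v>0\}$.

For $0<t<1$ let $\tilde w=(1-t)w+tw_\omega\in\K$. By \eqref{sig} and \eqref{eqv}, $\int v\,d\sigma_{\tilde w}=0$. Moreover $v=0$ quasi-everywhere on $\{\tilde w=0\}\subset\{w=0\}$. The measure $\tilde\mu$ associated with $\tilde w$ in Remark \ref{fmeas} iii) therefore satisfies $\int v^2d\tilde\mu=0$. Applying Lemma \ref{second}, dividing by $t$ and letting $t\to0$, we find
$$0\le\int f(w_\omega-w)\,dx=-\int\nabla\hat v\cdot\nabla w_\omega\,dx+\int\nabla v\cdot\nabla w\,dx=\int(v-\hat v)\,dx.$$
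Hence $v=\hat v$.

The bounded function $f-\Delta v$ is non-negative, and $\int(f-\Delta v)w\,dx=0$ by \eqref{eqv}. So it vanishes almost everywhere on $\{w>0\}$. Almost everywhere on $\{w=0\}$ we have $u=v=\Delta v=0$, and it equals $1$.
\end{proof}

By \eqref{sig} and \eqref{eqv}, $\int\eta\,\Delta v\,dx=\int vw_{\tilde\mu}\,d\tilde\mu$. Inserting \eqref{pde} in Lemma \ref{second} we arrive at
\be\label{key}
\lambda\int\eta^2dx\le2\int_{\{w=0\}}w_{\tilde\mu}\,dx+\int\big(2vw_{\tilde\mu}+v^2\big)d\tilde\mu+C\Big|\int\eta\,dx\Big|\int|\eta|\,dx.
\ee
We also note that $v$ is $C^1$ in $D$ and, by \eqref{eqv}, vanishes on $\spt\sigma$, the support of $\sigma$ in $D$.

\section{Continuity of the torsion function}\label{sopen}

From now on $d=2$. The point of $D$ under consideration is taken as the origin, and $B_r=B_r(0)$. The function $w+|x|^2/4$ is subharmonic in $D$ with Laplacian $\sigma$, and we use its upper semi-continuous representative. Jensen's formula reads
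\be\label{jensen}
\frac1{2\pi r}\int_{\partial B_r}w\,ds=w(0)-\frac{r^2}4+\int_0^r\frac{\sigma(B_s)}{2\pi s}\,ds.
\ee
As $w$ is bounded, the last integral converges. Its part between $s$ and $\sqrt s$ shows that
\be\label{log}
\sigma(B_s)\log(1/s)\to0\qquad\hbox{as }s\to0.
\ee
In particular $\sigma$ has no atoms. By \eqref{jensen} and the mean value inequality, if $w(0)=0$ then
\be\label{sup}
\sup_{B_t}w\le Ct^2+C\int_0^{2t}\sigma(B_s)\,\frac{ds}s.
\ee
Our basic competitor is obtained by erasing the measure in a small disk.

\begin{lemma}\label{window}
Let $\overline B_{2r}\subset D$, let $\mu_r$ be the restriction of $\mu$ to $D\setminus B_r$, and let $w_r\ge w$ be its torsion function. Then $w_r=0$ almost everywhere on $\{w=0\}\setminus B_r$, and $\delta_r=\int(w_r-w)\,dx$ satisfies
$$\int|\nabla(w_r-w)|^2dx\le\delta_r\le\sigma(B_{2r})\sup_{B_{2r}}w_r.$$
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(B_{2r})$ with $0\le\chi\le1$ and $\{\chi=1\}=\overline B_r$. Then $\phi=(1-\chi)w_r\in H_\mu$. This proves the first assertion, and shows that $\E_{\mu_r}(w,\phi)=\int\phi\,dx$. Since $\E_{\mu_r}(w,w_r)=T(\mu)$, we get
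$$\delta_r=\int\chi w_r\,dx-\E_{\mu_r}(w,\chi w_r)\le\int\chi w_r\,d\sigma.$$
Finally $\E_{\mu_r}(w_r-w,w_r-w)=T(\mu_r)-2T(\mu)+\E_{\mu_r}(w,w)\le\delta_r$.
\end{proof}

\begin{prop}\label{open}
The function $w$ is continuous in $D$, the open set $\O=\{w>0\}$ equals $D\setminus\spt\sigma$ and is connected, and $\mu$ corresponds to $\O$.
\end{prop}

\begin{proof}
We claim that $w=0$ on $\spt\sigma$. Suppose that $0\in\spt\sigma$ and $w(0)=2b>0$. We shall erase $\mu$ in $B_r$ and restore the torsional rigidity by a potential supported in a much smaller disk.

Since $w\in H^1$, its oscillation on $\partial B_r$ tends to zero along a sequence $r\to0$. By \eqref{jensen}, $w\ge b$ on these circles for small $r$, and hence $w_r\ge b$ in $B_r$. Write $\delta=\delta_r$. We have $\delta>0$ because $\sigma(B_r)>0$, and $\delta\log(1/r)\to0$ by Lemma \ref{window} and \eqref{log}. Put
$$\eps=e^{-\alpha/\delta},$$
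where $\alpha\in(0,4\pi b^2]$ is independent of $r$ and will be fixed in a moment. Then $\eps<r$ for small $r$.

Let $g\in H_{\mu_r}$ solve $-\Delta g+\mu_rg=1_{B_\eps}/|B_\eps|$. Comparison with the Green function of a disk containing $D$ gives $0\le g\le C\log(1/\eps)=C\alpha/\delta$. The integral of $g$ is the mean of $w_r$ on $B_\eps$, so that $q=\delta/\int g\,dx$ satisfies $c\delta\le q\le\delta/b$. We fix $\alpha$ so small that $qg\le b/2$. Then $\tilde w=w_r-qg$ is at least $b/2$ on $B_\eps$, and it is the torsion function of
$$\tilde\mu=\mu_r+\frac{q\,1_{B_\eps}}{|B_\eps|\,\tilde w}\,dx.$$
By construction $\eta=\tilde w-w$ has integral zero.

We estimate the right-hand side of \eqref{key}. Since $v=0$ $\mu_r$-almost everywhere and $v\le C\eps$ on $B_\eps$, the second term is at most $C\eps$. By Lemma \ref{window} and the Moser--Trudinger inequality, the first is at most
$$C\big|\{w_r-w\ge b\}\big|\le Ce^{-4\pi b^2/\delta}\le C\eps.$$
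Thus $\|\eta\|_2\le C\eps^{1/2}$. Now let $s=\eps^{1/4}$, and test $\Delta\eta=\sigma_{\tilde w}-\sigma$ with a standard cut-off function supported in $B_s$ and equal to $1$ on $B_{s/2}$. As $\sigma_{\tilde w}(B_\eps)=q$, we obtain
$$c\delta\le q\le\sigma(B_s)+Cs^{-1}\|\eta\|_2\le\sigma(B_s)+Ce^{-\alpha/(4\delta)}.$$
By \eqref{log} the right-hand side is $o(\delta)$. This contradiction proves the claim.

Being non-negative and upper semi-continuous, $w$ is then continuous at the points of $\spt\sigma$. Elsewhere in $D$ it solves $-\Delta w=1$, so it is smooth and positive. By \eqref{sig}, $\int w^2d\mu=\int w\,d\sigma=0$. Hence $\mu(\O)=0$, and $H_\mu=H^1_0(\O)$ by Remark \ref{fmeas} ii). Finally, Lemma \ref{first} applies to every non-negative first eigenfunction, in particular to one supported in a single component of $\O$. So there is only one component.
\end{proof}

We put $N=D\setminus\O=\spt\sigma$ and $\Gamma=\partial\O\cap D$. The functions $u,v,w$ are continuous in $D$ and vanish on $N$. We classify the points $x\in\Gamma$ by the behaviour as $r\to0$ of
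$$\theta(x,r)=|N\cap B_r(x)|/|B_r|.$$
Let $x_n$ lie in a compact subset of $\Gamma$ and $r_n\to0$. By Remark \ref{fobs} i), a subsequence of $r_n^{-2}v(x_n+r_n\,\cdot)$ converges in $C^1_{loc}$, and weakly in $W^{2,p}_{loc}$, to a function $V$ with $0\le V\le C|x|^2$. We call $V$ a {\it blow-up}. From \eqref{pde} and the continuity of $u$ it follows that $\Delta V=1_{\{V>0\}}$, and that the indicator functions of $(N-x_n)/r_n$ converge weakly to $1-\Delta V=1_{\{V=0\}}$.

\section{Points of positive density}

At this stage $f$ is only known to be continuous. The first step below is a form of the density alternative for such right-hand sides, see \cite{Bl}.

\begin{prop}\label{reg}
Let $0\in\Gamma$ and $\limsup_{r\to0}\theta(0,r)>0$. Then near the origin $\O$ is the region above an analytic graph.
\end{prop}

\begin{proof}
Fix $\eps\in(0,1/2)$ smaller than the upper limit, and a compact neighbourhood $K$ of $0$ in $\Gamma$. We claim that there is $r_0>0$ such that, for $x\in K$ and $r<r_0$,
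$$\theta(x,r)\ge\eps\quad\Longrightarrow\quad\theta(x,r/2)\ge\eps.$$
Otherwise the zero set $Z$ of some blow-up fills a fraction at least $\eps$ of $B_1$ and at most $\eps$ of $B_{1/2}$. Since $Z$ is convex and contains $0$, the angular measure of $Z\cap\partial B_s$ is non-increasing in $s$, and it must then be equal to $2\pi\eps$ for all $s\in(0,1)$. So $Z$ has density $\eps$ at $0$, contrary to Remark \ref{fobs} ii).

Choose $r_1<r_0$ with $\theta(0,r_1)>\eps$. The same inequality holds at all $x\in\Gamma$ near $0$, and by the claim $\theta(x,r)\ge\eps/4$ for these $x$ and all $r\le r_1$. By the standard boundary estimate under an exterior density condition, $w$ is H\"older continuous near $0$. So is $f=1-\lambda(v+w)$, and $f(0)=1$. Since $f1_\O=\Delta v=f1_{\{v>0\}}$, the open sets $\{v>0\}\subset\O$ differ near $0$ by a null set. By Remark \ref{fobs} iii) the first of them is the region above a $C^{1,\beta}$ graph, and so the two coincide near $0$.

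The functions $\partial_iv$ vanish on $\Gamma$ and satisfy $\Delta\partial_iv=\partial_if$ in $\O$. By the Schauder estimates $v$ is $C^2$ up to $\Gamma$. If $\Gamma$ is $C^{m,\beta}$, then $u$ and $f$ are $C^{m,\beta}$ up to $\Gamma$, and $\Gamma$ is $C^{m+1,\beta}$ by Remark \ref{fobs} iv). Hence $\Gamma$ is $C^\infty$ near $0$, and $u$ and $v$ are smooth up to it.

For analyticity we use the hodograph method of \cite{KNS}. Let the inner normal $n$ be $(0,1)$ at the origin, and let $p=\partial_2v$. On $\Gamma$ we have $D^2v=n\otimes n$. Thus $\Delta p=-\lambda\partial_2u$ in $\O$, while $p=0$ and $|\nabla p|^2=\partial_2p$ on $\Gamma$. Take $(x_1,p)$ as coordinates, and write $x_2=Y(x_1,p)$ and $u=U(x_1,p)$. Then
$$LY=\lambda U_p,\quad LU=\lambda\frac{U_p^2}{Y_p}-\lambda U\quad\hbox{for }p>0,\qquad\quad Y_p=1+Y_1^2,\quad U=0\quad\hbox{for }p=0,$$
where $L=\partial_1^2-2Y_1Y_p^{-1}\partial_1\partial_p+(1+Y_1^2)Y_p^{-2}\partial_p^2$. At the origin $Y_1=0$ and $Y_p=1$. There the principal part of the linearized system consists of two uncoupled Laplace equations, one with a Neumann and one with a Dirichlet condition. Smooth solutions of analytic elliptic systems with analytic coercive boundary conditions are analytic up to the boundary (Section 6.7 of \cite{Mor}). So $Y(\cdot,0)$, whose graph is $\Gamma$, is analytic.
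\end{proof}

\section{Absence of singular points}\label{ssing}

\begin{teo}\label{nosing}
There is no point $x\in\Gamma$ with $\lim_{r\to0}\theta(x,r)=0$.
\end{teo}

Throughout this section we assume that the origin is such a point, and we write $z=x_1+ix_2=re^{i\vartheta}$. We need three lemmas, which use only the equations satisfied by $v$ and $w$. They show that $w$ grows linearly from the origin, which excludes cusps. Minimality then excludes what remains, such as a point where two parts of $\O$ touch.

In the first lemma a Fourier coefficient takes the place of the monotonicity formula of Monneau \cite{Mon}. No modulus of continuity for $f$ is required.

\begin{lemma}\label{unique}
After a rotation, $v=x_2^2/2+o(r^2)$. In particular $|x_2|=o(|x_1|)$ on $N$.
\end{lemma}

\begin{proof}
Every blow-up at the origin satisfies $\Delta V=1$, so it has the form $|z|^2/4+\Re(Az^2)$. Put
$$A(r)=\frac1{4\pi r^2}\int_0^{2\pi}(r\partial_rv+2v)\,e^{-2i\vartheta}\,d\vartheta.$$
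For such a polynomial this expression equals $A$. By compactness $A(r)$ is bounded and, uniformly in $\vartheta$,
\be\label{exp}
r^{-2}v(re^{i\vartheta})=\tfrac14+\Re\big(A(r)e^{2i\vartheta}\big)+o(1).
\ee
Writing the Laplacian in polar coordinates and using \eqref{pde}, we have for almost every $r$
$$A'(r)=\frac1{4\pi r}\int_0^{2\pi}\Delta v\;e^{-2i\vartheta}\,d\vartheta=-\frac1{4\pi r}\int_0^{2\pi}(1_N+\lambda u)\,e^{-2i\vartheta}\,d\vartheta.$$
Let $m_1(r)=r^{-1}\int_0^{2\pi}1_N\,d\vartheta$ and $m_2(r)=r^{-1}\big|\int_0^{2\pi}ue^{-2i\vartheta}d\vartheta\big|$.

The function $m_2$ is integrable near $0$. Indeed $u=w+O(r^2)$, and near the origin $w$ is the sum of a smooth function and the logarithmic potential of a finite measure without atoms. Moreover, for $\xi\ne0$,
$$\int_0^\infty\Big|\int_0^{2\pi}\log|re^{i\vartheta}-\xi|\,e^{-2i\vartheta}d\vartheta\Big|\frac{dr}r=\frac\pi2\int_0^\infty\min\Big\{\frac r{|\xi|},\frac{|\xi|}r\Big\}^2\,\frac{dr}r=\frac\pi2.$$
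By \eqref{exp}, $\Re(A(r)e^{2i\vartheta})\le-1/8$ at the points of $N$ close to $0$. Hence
$$\big(|A|^2\big)'=2\Re(\overline AA')\ge c\,m_1-Cm_2.$$
Since $A$ is bounded, $m_1$ is integrable as well. Then $A'$ is integrable, $A(r)$ has a limit, and the blow-up $V$ is unique. As $\sigma$ has no atoms, the origin is not isolated in $N$. So the non-negative quadratic form $V$ vanishes on a line, which we take as the $x_1$-axis.
\end{proof}

The remainder $h=v-x_2^2/2$ satisfies
\be\label{h}
h=o(r^2),\qquad h(x_1,0)\ge0,\qquad-\Delta h=1_N+\lambda w+\lambda v.
\ee
For a constant right-hand side, estimates of cubic order at such points are known \cite{Sak,FS}. Here the term $\lambda w$ could a priori be far too large for that: at a cusp it would be of order $\sqrt r$. It turns out to have a favourable sign.

\begin{lemma}\label{cubic}
For small $t$ we have $|N\cap B_t|\le Ct^3$, $\sigma(B_t)\le Ct$ and $\sup_{B_t}w\le Ct$.
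\end{lemma}

\begin{proof}
{\it Two test functions.} For $x_2\ge0$ and $z\ne0$ let
$$H(z)=(1-iz)\log\Big(1+\frac iz\Big)-1,\qquad\hbox{so that}\quad H''(z)=\frac1{z^2(1-iz)}.$$
We use the principal logarithm; $H$ is holomorphic at infinity and vanishes there. Define
$$\psi=\Re H''=\frac{x_1^2-x_2^2+3x_1^2x_2-x_2^3}{|z|^4\,|1-iz|^2},\qquad\Psi=\frac12\big(\Re H+x_2\Im H'\big),$$
and extend both evenly in $x_2$. Let $S=\{z\ne0:|x_2|\le|x_1|/2\}$. The following properties hold in $\R^2\setminus\{0\}$.
\begin{itemize}
\item[(a)] $\Delta\psi$ is a non-negative measure carried by the $x_1$-axis. Indeed $\psi$ is harmonic off the axis, and
$$\partial_2\psi(x_1,0^+)=-\frac d{dx_1}\Im H''(x_1)=-\frac d{dx_1}\,\frac1{x_1(1+x_1^2)}>0.$$
\item[(b)] $\partial_2\Psi=x_2\psi/2$ and $\Delta\Psi=\psi$. Off the axis this follows from the Cauchy--Riemann equations, and the first identity shows that $\nabla\Psi$ has no jump across it.
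\item[(c)] $\psi$ and $\Psi$ are positive on $S$, and at least $c$ on $S\cap B_1$. For $\psi$ this is seen from the formula. On each half-axis $\Psi(x_1,0)$ has second derivative $\psi/2>0$ and vanishes at infinity, so it is positive and decreases with $|x_1|$. By (b), $\Psi(x_1,x_2)\ge\Psi(x_1,0)$ on $S$.
\item[(d)] $|\Psi|+r|\nabla\Psi|+r^2|\psi|+r^3|\nabla\psi|\le C/r$. For $r\le1$ we also have
$$\big|\Psi-\tfrac12\log(1/r)\big|+r|\nabla\Psi|+r^2|\psi|+r^3|\nabla\psi|\le C.$$
\end{itemize}

\noindent{\it Integration by parts.} Fix $R$ with $\overline B_{2R}\subset D$ and $N\cap B_{2R}\subset S\cup\{0\}$. For $t<R$ put $\Psi_t=\Psi(\cdot/t)$ and $\psi_t=t^{-2}\psi(\cdot/t)$. Let $\chi$ be a standard cut-off function supported in $B_{2R}$ and equal to $1$ on $B_R$. Let $\kappa_\eps$ be one which vanishes on $B_\eps$ and equals $1$ outside $B_{2\eps}$, and put $\rho=\chi\kappa_\eps$. Below $o(1)$ refers to $\eps\to0$ with $t$ fixed, and $C$ depends on neither.

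By \eqref{h}, (a) and (d),
$$\int\rho\psi_t\,(1_N+\lambda w+\lambda v)\,dx=-\int h\,\Delta(\rho\psi_t)\le-\int h\,\big(2\nabla\rho\cdot\nabla\psi_t+\psi_t\Delta\rho\big)dx\le Ct+o(1).$$
Since $v\le Cr^2$, we have $|\psi_t|v\le Ct/r$, and therefore
\be\label{one}
\int_N\rho\psi_t\,dx+\lambda\int\rho\psi_t\,w\,dx\le Ct+o(1).
\ee
To treat the second term we use the compactly supported $C^{1,1}$ function
$$\Theta=\chi\Big(\kappa_\eps\Psi_t+(1-\kappa_\eps)\tfrac12\log(t/\eps)\Big).$$
By (b) and (d), the difference $\Delta\Theta-\rho\psi_t$ is $O(t)$ on $B_{2R}\setminus B_R$, is $O(\eps^{-2})$ on $B_{2\eps}\setminus B_\eps$, and vanishes elsewhere. Also $\int|\Theta|\,dx\le Ct+o(1)$. Since $w$ is continuous, $w(0)=0$ and $\Delta w=\sigma-1$, we get
\be\label{two}
\int\rho\psi_t\,w\,dx\ge\int w\,\Delta\Theta\,dx-Ct-o(1)\ge\int\Theta\,d\sigma-Ct-o(1).
\ee
By (c), for small $\eps$ we have $\Theta\ge0$ on $N=\spt\sigma$ and $\Theta\ge c$ on $N\cap B_t$. Likewise $\rho\psi_t\ge0$ on $N$, and $\rho\psi_t\ge ct^{-2}$ on $N\cap B_t\setminus B_{2\eps}$. Combining \eqref{one} with \eqref{two} and letting $\eps\to0$ gives
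$$t^{-2}|N\cap B_t|+\lambda\,\sigma(B_t)\le Ct.$$
The bound for $w$ follows from \eqref{sup}.
\end{proof}

\begin{lemma}\label{hopf}
For small $t>0$ we have $w(0,t)\ge ct$.
\end{lemma}

\begin{proof}
By \eqref{h} and Lemma \ref{cubic}, $\|\Delta h\|_{L^2(B_t)}\le Ct^{3/2}$. So on $B_t$ the function $h$ differs from its harmonic replacement by at most $Ct^{5/2}$. Campanato's iteration gives a polynomial $P$ of degree at most two with $|h-P|\le Cr^{5/2}$, and $P=0$ by \eqref{h}. Since $h=-x_2^2/2$ on $N$, there is $C_1$ such that $|x_2|\le C_1r^{5/4}$ on $N$ near the origin.

The function $g=x_2+\Re\big((-iz)^{9/8}\big)$ is harmonic for $x_2>0$. As $\cos(9\pi/16)<0$, for small $R$ it is non-positive on $\{0\le x_2\le2C_1r^{5/4}\}\cap\overline B_R$. Thus $G=\{x_2>0,\ g>0\}\cap B_R$ is contained in $\O$, the set $\overline G\cap\partial B_R$ is a compact subset of $\O$, and $g\le0$ on the rest of $\partial G$. By the maximum principle $w\ge cg$ in $G$, and $g(0,t)\ge t$.
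\end{proof}

\begin{proof}[Proof of Theorem \ref{nosing}]
Let $w_t$ be the torsion function of $\O\cup B_t$, and put $\eta_t=w_t-w$ and $M_t=\sup_{B_{2t}}w_t$. The function $\eta_t$ is non-negative, and harmonic in $\O$. By Lemma \ref{hopf}, $M_t\ge ct$. We apply \eqref{key} to $\O\cup B_t$; the middle term is zero because $v$ vanishes on $N$. By Lemmas \ref{window} and \ref{cubic},
$$\lambda\int\eta_t^2\,dx\le2M_t|N\cap B_t|+C\big(M_t\,\sigma(B_{2t})\big)^2\le CM_t^2t^2.$$
So the functions $\eta_t(t\,\cdot)/M_t$ are bounded in $L^2(\R^2)$.

By Lemma \ref{unique}, any compact subset of $\{x_2\ne0\}$ lies in $\O/t$ for small $t$. Every weak limit of these functions as $t\to0$ is therefore non-negative, square integrable and harmonic in both half-planes. By Harnack's inequality, a positive harmonic function in $\{x_2>0\}$ is bounded from below by a positive multiple of $x_2/|z+i|^2$, which is not square integrable. Hence every weak limit is zero, and
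$$\int_{B_{4t}}\eta_t\,dx=o(M_tt^2).$$
The mean value inequality for $w_t=w+\eta_t$ and Lemma \ref{cubic} now give $M_t\le Ct+o(M_t)$, so that $M_t\le Ct$. In $B_t$ we have $-\Delta\eta_t=\sigma$, and testing with a cut-off function yields
$$\sigma(B_{t/2})\le Ct^{-2}\int_{B_t}\eta_t\,dx=o(t).$$
By \eqref{sup}, $\sup_{B_t}w=o(t)$, which contradicts Lemma \ref{hopf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A solution of \eqref{pb} is an optimal measure, so by Proposition \ref{open} it agrees with a connected open set up to capacity zero. Proposition \ref{reg} and Theorem \ref{nosing} give (i). Assertion (ii) holds because the $C^1$ function $v=\sqrt k\,\varphi_\O-w_\O$ is non-negative in $D$ and vanishes on $\Gamma$.

For existence, take a minimizing sequence of open sets. By the Kohler-Jobin inequality $\lambda_1^2T\ge\frac\pi8j_{0,1}^4$ and the growth assumption, $\lambda_1$ stays bounded and $T$ stays away from zero. A $\gamma$-limit is an optimal measure, and by Proposition \ref{open} it is an open set.
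\end{proof}

\section{When the box is optimal}\label{sfill}

We return to the cost \eqref{model} and assume that $D$ is connected. Then $\Gamma$ is empty only if $\O=D$. One might expect this to happen for all large $k$, but it depends on
$$M=\sup_D\frac{w_D}{\varphi_D}\in(0,+\infty].$$

\begin{prop}\label{fill}
If $k<M^2$, then $D$ does not minimize \eqref{model} among its subsets. It is the only minimizer if
$$k>\frac{\lambda_2(D)M^2+T(D)}{\lambda_2(D)-\lambda_1(D)}.$$
\end{prop}

\begin{proof}
The first assertion is Lemma \ref{first}. For the second, write $\ell_j=\lambda_j(D)$, let $\O$ be optimal, and let $\lambda=\lambda_1(\O)$ and $\delta=T(D)-T(\O)$. Then $k(\lambda-\ell_1)\le\delta\le T(D)$, and the assumption gives $k(\ell_2-\lambda)>\ell_2M^2$.

Decompose $\varphi_\O=\alpha\varphi_D+\phi$, with $\alpha>0$ and $\phi$ orthogonal to $\varphi_D$. Then
$$(\lambda-\ell_1)\alpha^2=\|\nabla\phi\|_2^2-\lambda\|\phi\|_2^2\ge(1-\lambda/\ell_2)\|\nabla\phi\|_2^2.$$
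The measure $\sigma=-\Delta(w_D-w_\O)$ annihilates $H^1_0(\O)$, and $\int w_D\,d\sigma=\|\nabla(w_D-w_\O)\|_2^2=\delta$. Hence
$$\frac{\alpha\delta}M\le\alpha\int\varphi_D\,d\sigma=-\int\phi\,d\sigma\le\sqrt\delta\,\|\nabla\phi\|_2.$$
It follows that
$$\delta\le\frac{\ell_2M^2}{\ell_2-\lambda}(\lambda-\ell_1)\le\frac{\ell_2M^2}{k(\ell_2-\lambda)}\,\delta.$$
The last factor in front of $\delta$ is less than $1$, so $\delta=0$ and $\O=D$.
\end{proof}

\begin{oss}
If $D$ is of class $C^2$, then $M<\infty$ by Hopf's lemma. For a rectangle $D=(0,a)\times(0,b)$, on the other hand, $M=\infty$. Indeed
$$w_D(x_1,x_2)=\int_0^\infty u_a(x_1;t)\,u_b(x_2;t)\,dt,$$
where $u_a$ solves the Dirichlet heat equation on $(0,a)$ with initial datum $1$. Since $\partial_xu_a(0;t)\sim(\pi t)^{-1/2}$ as $t\to0$, Fatou's lemma shows that $w_D/(x_1x_2)\to\infty$ at the corner, whereas $\varphi_D\le Cx_1x_2$.

So in a rectangle there is a free boundary for every $k$. A disk satisfies the boundary condition in Theorem \ref{main} (ii) only if its radius is $R_k$. Thus, as soon as $2R_k>\min\{a,b\}$, the optimal set is neither a disk nor the rectangle.
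\end{oss}

We leave two questions open. The first is whether singular points occur for $d\ge3$. Theorem \ref{tobs} holds in every dimension, but the later arguments are planar; in particular, the Poisson kernel of a half-space is square integrable at infinity as soon as $d\ge3$. The second is whether Theorem \ref{main} (i) persists under an active constraint $|\O|\le1$, where we expect a transition from the obstacle problem to a problem of Bernoulli type.

\end{document}
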